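# Block compression for community detection in large sparse networks: a second threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-likelihood and related fast methods for community detection see the adjacency matrix only through block sums, which count the neighbors of a node in each group of a partition. We ask how many sweeps over the rows such a method needs when no informative starting labels are supplied. In the two-community block model with average degree $d$ and correlation $\lambda$, detection is possible when $d\lambda^2>1$. We show that its cost changes at a second threshold, $d\lambda^4=1$. Above this threshold, $O(\log\log n)$ sweeps give accuracy arbitrarily close to the Bayes optimum. The algorithm runs in time $O(n)$, improving on the previous $O(n\log n)$. Below the threshold, every method needs order $\log n/\log\log n$ sweeps to beat random guessing, even with unlimited computation, polylogarithmically many groups and a new partition for each row. This bound is tight, since that many sweeps suffice to reconstruct the whole graph.

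## 1. Introduction

Community detection is applied to networks so large that the number of passes over the data matters as much as statistical accuracy. The usual test case is the stochastic block model, and we work with its sparse symmetric version. The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent, with
$$\mathbb P(A_{ij}=1\mid\sigma)=p(1+\lambda\sigma_i\sigma_j),\qquad p=d/n .$$
Here $d>1$ and $0<|\lambda|<1$ are fixed. The accuracy of an estimate $\hat\sigma\in\{\pm1\}^n$ is $\frac12+\frac1{2n}|\sum_i\sigma_i\hat\sigma_i|$, and *weak recovery* means accuracy bounded away from $1/2$. As predicted in [12], weak recovery is possible exactly when $d\lambda^2>1$ [16, 18, 20].

The pseudo-likelihood method of Amini, Chen, Bickel and Levina [4] owes its speed to *block compression*. Given a partition $e$ of the nodes into $K$ groups, row $i$ is replaced by the block sums
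$$b_{ik}(e)=\sum_jA_{ij}1(e_j=k),\qquad k=1,\dots,K.\tag{1}$$
A mixture model is fitted to these sums, the partition is updated, and the process is repeated. The theory in [4], like later work on likelihood refinement [15, 23], starts from labels that are already correlated with the truth. At bounded degree, finding such labels is the expensive part. A random labeling has correlation of order $n^{-1/2}$, and one pass of a standard iteration multiplies this by a constant. Accordingly, the best running time we know of for weak recovery is $O(n\log n)$ [2].

Several lower bounds suggest that logarithmically many passes are unavoidable. Algorithms that see only a neighborhood of radius $o(\log n)$ fail [13]. For dense random matrices, there are lower bounds for adaptive matrix–vector products [22] and for first order methods [7]. These results do not cover a method on a sparse graph that performs global computations and revises its partition after each row. In such a method, information can travel arbitrarily far in a single pass. Work on sublinear algorithms [8, 14] counts the adjacency entries that are read, and so cannot distinguish one pass from many.

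We show that the answer depends on whether $d\lambda^4$ exceeds one. If $d\lambda^4>1$, a well-chosen order of the rows reduces the number of sweeps to $O(\log\log n)$ and the running time to $O(n)$. If $d\lambda^4<1$, weak recovery takes as many sweeps, up to a constant factor, as learning every edge. The main step in the lower bound is a description of the posterior distribution after an arbitrary adaptive sequence of block sums. We show that it is locally an Ising model on a tree, in which the field at a node changes only when the row of that node is compressed.

Section 2 defines the class of algorithms and presents the new one. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open. Three technical lemmas are in the Appendix.

## 2. Algorithms

### 2.1. Block compression algorithms

A *block compression algorithm with $K$ groups* works in sweeps. At the start of a sweep it announces a list of rows in which no row appears more than twice. (This allows a forward and a backward pass.) It then visits the rows in that order. On visiting row $i$, it chooses a partition $e:[n]\to[K]$ and receives the sums (1). The lists, the partitions and the final estimate may depend in any way on earlier answers, on $(d,\lambda)$ and on independent randomness.

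Each outer iteration of the label updates in [4], conditional or unconditional, is a sweep in a fixed order with one partition for all rows. The class also contains sequential label switching, and power iteration or mean-field updates with rounded coordinates.

### 2.2. The cascade

Suppose $d\lambda^4>1$. The idea is to let a whole ball of radius $t$ cast a single vote. Pooling the rows of the ball multiplies the signal-to-noise ratio per node by $(d\lambda^2)^t$. Handing the vote back to the boundary of the ball multiplies it by $\lambda^{2t}$. The net gain of $(d\lambda^4)^t$ lets each step work with a small fraction of the graph. Edge counts between balls were used for comparing nodes by Abbe and Sandon [1], and labeling fresh sets of nodes in succession goes back to Condon and Karp [10].

Fix $z$ with $d<z<d^2\lambda^4$. The constants $C_1,t_0,\theta,r_0$ are chosen in Section 4.1. Let $R=\lceil C_1\log\log n\rceil$ and $J=\lceil\log_2n\rceil$. Stages $s=0,\dots,J$ have radius $t_s=R$. They are followed by one stage of each radius $R-1,R-2,\dots,t_0$.

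1. Independently give each node the mark $s$ with probability $z^{-t_s}$, or no mark. Write $t(w)=t_s$ if $w$ has mark $s$. The *level* of a node $u$ is
$$\ell(u)=\max\Big\{-1,\ \max_{w\text{ marked}}\big[t(w)-\operatorname{dist}(u,w)\big]\Big\}.$$

2. A marked node $w$ with $\ell(w)=t(w)$ is a *center*. Any other node $u$ with $\ell(u)\ge0$ that has exactly one neighbor of level $\ell(u)+1$ becomes a child of that neighbor. A center and its descendants form a *cell*. The nodes of level 0 in cell $j$ form its *rim* $V_j$. Let $S_s$ be the union of the rims of stage $s$, and let $U$ be the set of nodes of level $-1$.

3. Give each cell of stage 0 a fair random sign $x_j$. At every stage, rim nodes inherit the sign of their cell, and $\tilde x_v$ denotes the sign of $v\in S_s$ minus the average sign over $S_s$.

4. For $s=1,2,\dots$ and each cell $j$ of stage $s$, compute
$$b_j=\sum_{u\in V_j}\sum_{v\in S_{s-1}}A_{uv}\tilde x_v .$$
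If $s\le J$, let $x_j$ be a random sign with mean $b_j/B$ truncated to $[-1,1]$, where $B=(d^2/z)^{R/2}\log^2n$. If $s>J$, let $x_j$ be the sign of $b_j$, with ties broken arbitrarily.

5. Let $S$ be the last of the sets $S_s$, and put $\hat\gamma=|(p\lambda)^{-1}\sum_{u,v\in S}A_{uv}\tilde x_u\tilde x_v|^{1/2}$. For $u\in U$, let $Y_u=\tilde x_v$ if $v$ is the only neighbor of $u$ in $S$, and $Y_u=0$ otherwise. Draw a sign $y_u$ with mean $\theta Y_ue^{p|S|}/(p|\lambda|\hat\gamma)$, truncated to $[-1,1]$.

6. Label each $u\in U$ by the Bayes rule for its depth-$r_0$ neighborhood in the graph induced on $U$. The signs $y$ at depth $r_0$ are treated as independent observations with mean $\theta\sigma$. Label the other nodes arbitrarily.

### 2.3. Cost

The levels are found in $R$ sweeps. One more sweep, in decreasing order of level, tells us which nodes belong to cells and at which stage.

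Steps 3 and 4 together take a single sweep. For each stage in turn, visit its nodes in increasing order of level. A rim node counts its neighbors of each sign in $S_{s-1}$, and every other node adds up the two counts of its children. The counts at a center determine $b_j$. Then visit the same nodes in decreasing order of level, each copying the sign of its parent. All these operations are block sums for the partition by level, stage, status in a cell, counts and sign. By Lemma 3, this partition has $(\log n)^{O(1)}$ groups with probability tending to one.

Step 5 takes one sweep. Step 6 takes $r_0$ sweeps, each of which refines the type of a node by the multiset of types of its neighbors. We merge all types whose neighborhoods exceed a large constant size, which affects an arbitrarily small fraction of nodes.

The total is $R+O(1)$ sweeps. Given adjacency lists, the levels come instead from one breadth-first search. Each list is then scanned $O(1)$ times, so the algorithm uses $O(n)$ operations on words of $O(\log n)$ bits.

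## 3. Main results

Consider a Galton–Watson tree with Poisson$(d)$ offspring and a uniform root label, in which each child copies the label of its parent with probability $(1+\lambda)/2$. Let $q_r(d,\theta)$ be the best probability of guessing the root label from the tree and independent signs with mean $\theta\sigma_u$ at the nodes $u$ of depth $r$. Put $q_*(d)=\lim_rq_r(d,1)$. We use two known facts.

- We have $q_*(d)>1/2$ if and only if $d\lambda^2>1$. No estimator in the block model has asymptotic accuracy above $q_*(d)$ [19, Theorems 2.4 and 2.8].
- For every $\theta>0$, $q_r(d,\theta)\to q_*(d)$ as $r\to\infty$ [24, Theorem 4].

**Theorem 1 (Above the threshold).** *Let $d\lambda^4>1$ and $\epsilon>0$. With suitable constants, and with probability tending to one, the cascade has accuracy at least $q_*(d)-\epsilon$ and runs in time $O(n)$. It can be carried out in $O(\log\log n)$ sweeps with $(\log n)^{O(1)}$ groups.*

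**Theorem 2 (Below the threshold).** *Fix $a\ge1$. There is $c_0=c_0(d,\lambda,a)>0$ with the following property. Consider a block compression algorithm with at most $(\log n)^a$ groups and at most $c_0\log n/\log\log n$ sweeps. Suppose that either*

*(i) $d\lambda^4<1$, or*

*(ii) the lists of rows are chosen independently of the graph.*

*Then its accuracy converges to $1/2$ in probability.*

**Corollary 1.** *Let $d\lambda^2>1$, and allow $(\log n)^a$ groups, with $a$ a large enough constant. The number of sweeps required for weak recovery is*
$$O(\log\log n)\quad\text{if }d\lambda^4>1,\qquad\qquad\Theta\Big(\frac{\log n}{\log\log n}\Big)\quad\text{if }d\lambda^4<1 .$$
*For all $d$ and $\lambda$, the entire graph can be reconstructed with probability tending to one in $O(\log n/\log\log n)$ sweeps.*

**Remark 1.** The signal-to-noise parameter of [4] corresponds to $\tau^2=d\lambda^2$. Thus detection becomes possible at $\tau^2=1$, and it becomes cheap at $\tau^2=\sqrt d$.

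**Remark 2.** Case (ii) holds at every signal strength, so the data-dependent order in Theorem 1 is essential. It applies to the label updates of [4] started from random labels. It also applies to their start from 1- and 2-degrees, which can be computed in two sweeps.

## 4. Proofs

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d,\lambda,z$, but not on $t_0$. We write $\sigma(S)=\sum_{u\in S}\sigma_u$.

### 4.1. Proof of Theorem 1

Put $\nu=d|\lambda|$, $\vartheta=z/(d^2\lambda^4)<1$ and $W_j=\sigma(V_j)$. Choose $C_1$ so that
$$J(d/z)^R\to0,\qquad g:=\vartheta^{-R/2}/\log^2n\ge\log^5n .$$
Then $\epsilon_1=C\sum_s(d/z)^{t_s}$ can be made arbitrarily small by taking $t_0$ large.

**Lemma 1.** *Let $\epsilon_1\le1/2$. With probability tending to one, $|U|\ge(1-2\epsilon_1)n$, $|\sigma(U)|\le n^{4/5}$, and the following holds at every stage $s$. With $t=t_s$ and $k=nz^{-t}$, the stage has at most $2k$ cells, each rim has at most $d^t\log^2n$ nodes, and*
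$$|S_s|\le2kd^t,\quad|\sigma(S_s)|\le n^{4/5},\quad\sum_j|W_j|\ge k\nu^t/3,\quad\sum_jW_j^2\le Ck\nu^{2t}.$$

*Proof.* The bound on individual rims follows from Lemma 3. Bound $\sum_j|W_j|$ below by $|\sum_j\sigma_{w_j}W_j|$, where $w_j$ is the center of cell $j$. Every remaining quantity is then a sum, over nodes, of a function of the marked and labeled ball of radius $2R+1$.

By Lemma 3, we may truncate these functions to balls with $n^{o(1)}$ nodes. Explore the balls around two random nodes. At each step, the numbers of new neighbors of each sign are binomial, and within $n^{-1/2+o(1)}$ in total variation of the Poisson laws of the tree model. So the two balls can be coupled with independent marked trees, with error $n^{-1/2+o(1)}$. By Chebyshev's inequality, all $O(\log n)$ sums are within $n^{4/5}$ of $n$ times their tree expectations.

On the tree, the shape and the marks are independent of the root label and of the label flips along edges. Suppose the root has mark $s$. A node $u$ of depth $t$ lies in its rim unless some other marked node $w$ has $\operatorname{dist}(u,w)\le t(w)$. Given the path to $u$, the expected number of nodes within distance $t'$ of $u$ is at most $Cd^{t'}$. Hence this obstruction has probability at most $\epsilon_1$, and the expected size of the rim $V$ lies in $[d^t/2,d^t]$. Moreover,
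$$\mathbb E[\sigma_{\rm root}W]=\lambda^t\,\mathbb E|V|,\qquad\mathbb EW^2=\mathbb E\sum_{u,v\in V}\lambda^{\operatorname{dist}(u,v)}\le\sum_{i=0}^td^{t+i}\lambda^{2i}\le C\nu^{2t}.$$
Finally, a node has nonnegative level with probability at most $\epsilon_1$, and the label sums have mean zero by symmetry. ∎

The cells are determined by the marks and the rows of the nodes of positive level. Condition on these and on $\sigma$, and assume the conclusions of Lemma 1. Edges between nodes of level at most 0 remain independent with their original probabilities. Each stage, and each of steps 5 and 6, uses a separate set of such edges.

For a stage $s$ of radius $t$, define
$$\gamma_s=\sum_{v\in S_s}\tilde x_v\sigma_v=\sum_jx_j\widetilde W_j,\qquad\psi_s=\frac{|\gamma_s|}{k\nu^t},$$
where $\widetilde W_j=W_j-|V_j|\sigma(S_s)/|S_s|=W_j+O(n^{-1/5+o(1)})$. Given the earlier stages, the $b_j$ are independent. Since $\tilde x$ is centered,
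$$\mathbb Eb_j=p\lambda\gamma_{s-1}W_j,\qquad\operatorname{var}b_j\le8p|V_j||S_{s-1}|.\tag2$$

*Stages of radius $R$.* At stage 0 we have $\|\widetilde W\|_2\ge c\sqrt k\,\nu^R$ and $\max_j|\widetilde W_j|=n^{o(1)}$. The Berry–Esseen theorem gives $\psi_0\ge1/(\sqrt k\log n)$ with probability tending to one.

For $1\le s\le J$, (2) and Bernstein's inequality give $|b_j-\mathbb Eb_j|\le B/4$ except with probability $e^{-c\log^2n}$. If $|\mathbb Eb_j|\le B/2$, it follows that $\mathbb Ex_j=\mathbb Eb_j/B+O(n^{-10})$. Otherwise, $\mathbb Ex_j$ has the sign of $\mathbb Eb_j$ and absolute value at least $1/5$. So, up to $O(n^{-9})$, all the products $W_j\mathbb Ex_j$ have the same sign.

The cells with $|W_j|\ge\nu^R/12$ contribute at least $k\nu^R/6$ to $\sum_j|W_j|$, and they satisfy $|\mathbb Eb_j|/B\ge cg\psi_{s-1}$. Hence
$$|\mathbb E\gamma_s|\ge ck\nu^R\min(g\psi_{s-1},1).$$
Replacing $W_j$ by $\widetilde W_j$ is harmless here, because $|\mathbb Ex_j|\le n^{o(1)}\min(g\psi_{s-1},1)$. By Hoeffding's inequality, except with probability $e^{-c\log^2n}$,
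$$\psi_s\ge c\min(g\psi_{s-1},1)-C\log n/\sqrt k .$$
Induction gives $\psi_s\ge\min(2\psi_{s-1},c_2)$ for a constant $c_2\in(0,1/6]$. Thus $\psi_J\ge c_2$.

*Stages of decreasing radius.* Suppose $\psi_{s-1}\ge c_2$, and write $b_j/(p\lambda\gamma_{s-1})=W_j+E_j$. By (2),
$$\mathbb E\sum_jE_j^2\le\frac{8|S_s||S_{s-1}|}{p\lambda^2\gamma_{s-1}^2}\le Ck\nu^{2t}\vartheta^t .$$
For $t_0$ large, Cauchy–Schwarz gives $\mathbb E\sum_j|E_j|\le k\nu^t/30$. By Chebyshev's inequality, $\sum_j|E_j|\le k\nu^t/15$ except with probability $C/k$. Since $W\operatorname{sign}(W+E)\ge|W|-2|E|$, we obtain $|\sum_jx_jW_j|\ge k\nu^t/5$. Thus $\psi_s\ge1/6$, and the induction continues to the last stage.

*Final steps.* The last correlation $\gamma$ is of order $n$. The sum defining $\hat\gamma$ has mean $p\lambda\gamma^2+O(1)$ and variance $O(n)$, so $\hat\gamma/|\gamma|\to1$ in probability. Since $\sigma(S)=o(n)$,
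$$\mathbb EY_u=e^{-p|S|}p\lambda\gamma\sigma_u+o(1).$$
Take $\theta$ small enough, depending on $t_0$, that no truncation occurs in step 5. The $y_u$ are then conditionally independent with means $\pm\theta\sigma_u+o(1)$, with one common sign. They are also independent of the graph on $U$. By the local coupling used in Lemma 1, the accuracy on $U$ is $q_{r_0}(d',\theta)+o_P(1)$, where $d'=p|U|$.

It remains to choose the constants. Fix $d_0<d$ with $d_0\lambda^2>1$, and put $\theta_1=q_*(d_0)-1/2$. Choose $r_1$ and then, by continuity, $d_1\in(d_0,d)$, so that $q_{r_1}(d_1,\theta_1)>q_*(d)-\epsilon/2$. Choose $t_0$ large enough that $d'\ge d_1$ and $2\epsilon_1<\epsilon/4$. This determines $\theta$. Finally choose $r_2$ with $q_{r_2}(d_0,\theta)\ge(1+\theta_1)/2$, and set $r_0=r_1+r_2$.

One way to estimate the root is to thin the tree, estimate each label at depth $r_1$ from its subtree, and combine these estimates. Hence $q_{r_0}(d',\theta)\ge q_{r_1}(d_1,\theta_1)$. Together with Section 2.3, this proves the theorem. ∎

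### 4.2. The posterior distribution after block compression

We first give the observer more information. Condition on the algorithm's randomness. Reveal the degree sequence $D$, and list each node's neighbors in uniformly random order. The graph becomes a perfect matching $M$ of $2m$ half-edges. A *probe* of a half-edge $h$ asks whether the neighbor at $h$ belongs to a specified set. A visit to a row can be simulated by $\lceil\log_2K\rceil$ probes of each of its half-edges. In this subsection, we assume only that each half-edge is probed at most
$$Q=\lfloor(\log_2n)/1000\rfloor$$
times.

We condition throughout on the event that $dn/4\le m\le dn$ and all degrees are at most $3\log n/\log\log n$. This event has probability $1-O(1/n)$.

Next we use the pinning device of [17, 21]. Draw $j$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$ and reveal the labels of $j$ independent uniform nodes. The algorithm does not use these labels. Let $\mathcal F_0$ consist of $D$ and the pinned nodes and labels. Let $\mathcal F_t$ add the first $t$ answers $a_1,\dots,a_t$. Let $\mathcal F$ be the information at a stopping time of the algorithm.

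Two facts will be used repeatedly.

- *Pinning.* If $X$ is binary, and $X$ and $Z$ are functions of $(\sigma,M)$, then
$$\frac1n\sum_yI(X;\sigma_y\mid Z,\mathcal F_0)\le n^{-1/2},\tag3$$
also conditionally on $D$. Indeed, by the chain rule, the sum of the left side over the possible values of $j$ is at most $\log2$.

- *Flipping.* Changing one unpinned label $\sigma_x$ leaves $M$ and $\mathcal F$ unchanged. It changes the probability of the outcome by a factor of at most $e^{C(1+D_x)}=n^{o(1)}$.

For a set of nodes $\Lambda$, define
$$\pi_h^\Lambda=\prod_{t:\ h\text{ probed at time }t}\mathbb P(a_t\mid\mathcal F_{t-1},\sigma_\Lambda),$$
where the product runs up to the stopping time. If $h$ is at the node $x$, write $\pi_h(\sigma_x)=\pi_h^{\{x\}}$. Put $\alpha_h=\frac12\log\{\pi_h(+)/\pi_h(-)\}$, or $\alpha_h=0$ if $x$ is pinned. By definition, $\alpha_h$ changes only when $h$ is probed.

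An *exploration of depth $r$* from $v$ is an $\mathcal F$-measurable rule that starts at $v$. At each step it either stops, or picks an unexposed half-edge at a discovered node of depth less than $r$ and exposes its edge. Let $\mathcal T_v$ be the resulting subgraph. When this is a tree, define the Ising law
$$\mathcal I_v(s)\propto\prod_{xy\in\mathcal T_v}(1+\lambda s_xs_y)\prod_{x\in\mathcal T_v}\ \prod_{h\text{ at }x,\text{ unexposed}}e^{\alpha_hs_x}.\tag4$$

**Proposition 1.** *There are $c,\delta_1>0$ such that, for $r\le\delta_1\log n$ and any explorations of depth $r$,*
$$\frac1n\sum_v\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(\sigma_{\mathcal T_v}\mid\mathcal F,\mathcal T_v),\ \mathcal I_v\big)=O(n^{-c}).$$
*The distance is taken to be 1 when $\mathcal T_v$ is not a tree.*

The statement resembles the Bethe state property of [9], but here the graph is hidden and is constrained adaptively. The proof compares the entropy of a matching with its edge marginals, in the spirit of [11].

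*Proof.* Call a quantity *negligible* if it is $O(n^{1-c})$ for some $c>0$. For weights indexed by pairs of half-edges, write $X\approx Y$ if $\mathbb E\sum_{e\in M}|\log(X_e/Y_e)|$ is negligible. Use the same notation for node weights.

With $\phi=X-1-\log X$, we have $|\log X|\le C(\phi+\sqrt\phi)$. Hence, for $O(n)$ positive random variables $X_i$,
$$\mathbb E\sum_i(X_i-1)\le n^{1-c},\quad\mathbb E\sum_i\log X_i\ge-n^{1-c}\quad\Longrightarrow\quad\mathbb E\sum_i|\log X_i|=O(n^{1-c/2}).\tag5$$

For a pair $e=\{h,h'\}$ at distinct nodes $x,y$, let $\chi_e$ indicate that all answers at $h$ and $h'$ are consistent with $e\in M$. Put
$$N_e^0=\frac{1+\lambda\sigma_x\sigma_y}{2m},\qquad L_e=\frac{N^0_e\chi_e}{\pi_h(\sigma_x)\pi_{h'}(\sigma_y)} .$$
Define $L^{\rm all}_e$ and $L^{\rm pair}_e$ in the same way, with denominator $\pi_h^\Lambda\pi_{h'}^\Lambda$ for $\Lambda=[n]$ and $\Lambda=\{x,y\}$, respectively.

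At a probe, the indicator of a specified answer divided by its conditional probability has conditional mean at most 1. The reciprocal of the probability of the observed answer has conditional mean at most 2. Since $\mathbb E(\sum_xD_x\sigma_x)^2=O(n)$, it follows that
$$\mathbb E\sum_eL_e^{\rm all},\ \ \mathbb E\sum_eL_e^{\rm pair}\ \le\ \mathbb E\sum_eN_e^0\le\mathbb Em+C,\qquad\mathbb E[1/\pi_h^\Lambda\mid D]\le2^Q.\tag6$$

*Step 0: the prior.* Let $P_x^0$ be the uniform law for unpinned $x$, and the point mass at the revealed label for pinned $x$. We claim that
$$\mathbb E\log\frac{\mathbb P(\sigma,M\mid\mathcal F_0)}{e^m\prod_xP_x^0(\sigma_x)\prod_{e\in M}N_e^0}\le C.\tag7$$
Consider a Poisson$(dn/2)$ number of edges with independent uniform endpoints. Its degree sequence has law $P^*(D)=e^{-dn/2}p^m(2m-1)!!/\prod_xD_x!$. The likelihood of the block model gives
$$\frac{\mathbb P(\sigma,M,D)}{P^*(D)}\le\frac{2^{-n}\prod_{xy\in M}(1+\lambda\sigma_x\sigma_y)}{(2m-1)!!}\,e^{C+C\sigma([n])^2/n}.$$
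Now use three bounds: $(2m-1)!!\ge(2m/e)^m$; Jensen's inequality for $\mathbb E\log\{P^*(D)/\mathbb P(D)\}$; and entropy at most $\log2$ for each pinned label. These give (7).

*Step 1: no edge is localized.* Put $N_e=\mathbb P(e\in M\mid\mathcal F,\sigma)$, $\kappa=n^{-0.9}$ and $\bar N_e=\min(N_e,\kappa)$. The symmetric matrix $N$ has row sums 1. By Lemma 2,
$$\sum_Me^m\prod_{e\in M}\bar N_e\le e^{n^{0.6}}.\tag8$$
Bayes' formula gives $\mathbb P(M\mid\mathcal F,\sigma)=\mathbb P(M\mid\mathcal F_0,\sigma)/\prod_h\pi_h^{[n]}$. By (7) and nonnegativity of the relative entropy of the labels,
$$\mathbb E\log\mathbb P(M\mid\mathcal F,\sigma)\le\mathbb E\log\Big(e^m\prod_ML^{\rm all}_e\Big)+C.$$
By (8), the left side is at least $\mathbb E\log(e^m\prod_M\bar N_e)-n^{0.6}$. Thus $\mathbb E\sum_M\log(L_e^{\rm all}/\bar N_e)\ge-2n^{0.6}$.

Let $L'_e=\min(L_e^{\rm all},n^{-0.95})$. On true edges,
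$$\log(L_e^{\rm all}/L'_e)\le Cn^{-0.025}\big(1/\pi_h^{[n]}+1/\pi_{h'}^{[n]}\big),$$
so $L'\approx L^{\rm all}$ by (6). Also,
$$\mathbb E\sum_{e\in M}\frac{L_e'}{\bar N_e}=\mathbb E\sum_{e:N_e>0}\frac{N_eL'_e}{\bar N_e}\le\mathbb E\sum_eL_e^{\rm all}+n^{-0.05}\,\mathbb Em .$$
Hence $L'\approx\bar N$ by (5) and (6). Every true edge with $N_e>\kappa$ has $L'_e/\bar N_e\le n^{-0.05}$. Therefore
$$\mathbb E\sum_eN_e1(N_e>\kappa)\text{ is negligible},\qquad N\approx\bar N.\tag9$$

*Step 2: the label of the partner can be dropped.* Let $P_x(s)=\mathbb P(\sigma_x=s\mid\mathcal F)$, and put
$$N^{\rm pair}_e=\mathbb P(e\in M\mid\mathcal F,\sigma_x,\sigma_y),\qquad\widetilde N_e=\frac{\mathbb P(e\in M,\sigma_x,\sigma_y\mid\mathcal F)}{P_x(\sigma_x)P_y(\sigma_y)} .$$
We claim that $L^{\rm pair}\approx L$ and $N^{\rm pair}\approx\widetilde N$. For $h$ at $x$ and a fixed node $y\ne x$, let $\zeta_{h,y}$ be either of
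$$\log\frac{\pi_h^{\{x,y\}}}{\pi_h^{\{x\}}},\qquad\log\frac{\mathbb P(\sigma_x,\sigma_y\mid\mathcal F)}{P_x(\sigma_x)P_y(\sigma_y)} .$$
Both are functions of $(\mathcal F,\sigma)$. By Bayes' formula and flipping, $|\zeta_{h,y}|\le\log^2n$.

Given $D$, we have $\mathbb Ee^{-\zeta_{h,y}}\le1$. Apply (3) to each answer at $h$ in the first case, and to $\sigma_x$ in the second. This shows that the average of $\mathbb E\zeta_{h,y}$ over $y$ is at most $Qn^{-1/2}$. By (5), $\sum_y\mathbb E|\zeta_{h,y}|\le n^{3/4+o(1)}$.

Now take $y$ to be the true neighbor at $h$, and sum over $h$. Pairs with $N_e\le\kappa$ contribute at most $Cn\cdot\kappa\log n\cdot n^{3/4+o(1)}$ in expectation. The other pairs contribute a negligible amount by (9). This proves the claim.

*Step 3: factorization.* Put $\widehat P_x(s)=P_x^0(s)\prod_{h\text{ at }x}\pi_h(s)/\pi_h^\varnothing$. Since $\mathbb P(\sigma,M\mid\mathcal F)=\mathbb P(\sigma,M\mid\mathcal F_0)/\prod_h\pi_h^\varnothing$, inequality (7) reads
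$$\mathbb E\log\frac{\mathbb P(\sigma,M\mid\mathcal F)}{e^m\prod_x\widehat P_x\prod_ML_e}\le C .$$
By Steps 1 and 2, up to a negligible error, the left side is the expectation of
$$\log\frac{\mathbb P(\sigma\mid\mathcal F)}{\prod_xP_x}+\log\frac{\mathbb P(M\mid\mathcal F,\sigma)}{e^m\prod_M\bar N_e}+\sum_x\log\frac{P_x}{\widehat P_x}+\sum_M\log\frac{N_e}{N_e^{\rm pair}}+\sum_M\log\frac{N_e^{\rm pair}}{L_e^{\rm pair}} .\tag{10}$$

The first term is a log likelihood ratio. By (8), so is the second, up to an additive term that is at least $-n^{0.6}$. Their negative parts therefore have negligible expectation. For the other three terms, successive conditioning and (6) give
$$\mathbb E\sum_x\frac{\widehat P_x}{P_x}\le n,\qquad\mathbb E\sum_M\frac{N^{\rm pair}_e}{N_e}\le\mathbb Em,\qquad\mathbb E\sum_M\frac{L_e^{\rm pair}}{N_e^{\rm pair}}\le\mathbb Em+C,$$
so their expectations are at least $-C$. Thus each of the five terms in (10) has negligible expectation. By (5),
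$$P\approx\widehat P,\qquad\bar N\approx\widetilde N\approx L.\tag{11}$$
Markov's inequality now gives a constant $c_1\in(0,0.1)$ and an event $\mathcal E$ of probability $1-O(n^{-c_1})$ on which, with $\Delta=n^{1-c_1}$,
$$\mathbb P(\sigma,M\mid\mathcal F)\le e^{m+\Delta}\prod_xP_x\prod_M\min(\bar N_e,\widetilde N_e),\qquad\sum_e(N_e-\bar N_e)\le\Delta.\tag{12}$$

*Step 4: from edges to trees.* Let $\mathcal L=d^{2r}\log^4n$, and take $\delta_1$ small enough that $\mathcal L\le n^{c_1/10}$. By Lemma 3, we may include in $\mathcal E$ the event that every ball of radius $2r$ has at most $\mathcal L$ nodes and half-edges. The usual exploration bound then shows that a given such ball contains a cycle with probability $O(\mathcal L^2/n)$.

Let $f_v$ be the law of $(\mathcal T_v,\sigma_{\mathcal T_v})$ given $\mathcal F$. For outcomes of the exploration rule that are trees, set
$$w_v(\mathcal T,s)=\prod_{x\in\mathcal T}P_x(s_x)\prod_{e\in\mathcal T}\widetilde N_e(s).$$
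This measure has mass at most 1. Indeed, $P_y(s_y)\widetilde N_e(s)$ is the probability, given $\mathcal F$ and $\sigma_x=s_x$, that $h$ is matched to $h'$ and $\sigma_y=s_y$.

Put $\eta=n^{-c_1/8}$ and $k=\lceil n^{1-c_1/2}\rceil$. Consider $k$ node-disjoint labeled trees whose edges use a set $H_0$ of half-edges. Call them *separated* if $\bar N(H_0\times H_0)\le k\eta/10$.

Suppose they are separated and the second bound in (12) holds. After $H_0$ is deleted, the row sums of $\bar N$ total at most $2m-2|H_0|+4\Delta+k\eta/10$. By Lemma 2, the matchings of the remaining half-edges have total $\bar N$-weight at most $\exp(-m+C\Delta+k\eta/20)$. Sum (12) over these matchings and then over the remaining labels. We obtain
$$\mathbb P(\mathcal E,\ \text{the }k\text{ labeled trees occur and are separated}\mid\mathcal F)\le e^{C\Delta+k\eta/20}\prod_{i=1}^kw_{v_i}(\mathcal T_i,s_i).\tag{13}$$

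Let $\mathcal X_v$ be the set of tree outcomes with $f_v>w_v$. Let $Z$ count the nodes $v$ whose outcome lies in $\mathcal X_v$, and let $\bar Z=\sum_vw_v(\mathcal X_v)\le n$. Suppose that $\mathcal E$ holds and $Z\ge\bar Z+\eta n$. Choose $k$ of these nodes in succession.

At each choice, at most $k\mathcal L$ nodes have trees that meet an earlier tree. At most $100k\mathcal L^2/\eta$ have trees joined to the earlier ones by $\bar N$-mass above $\eta/100$, because each half-edge lies in at most $\mathcal L$ trees. Both numbers are $o(\eta n)$. The mass within a single tree is at most $\mathcal L^2\kappa=o(\eta)$. So there are at least $(\bar Z+\eta n/2)^k$ ordered separated tuples.

By (13) and Markov's inequality, this has conditional probability at most
$$e^{C\Delta+k\eta/20}(1+\eta/2)^{-k}\le1/n .$$
Therefore $\mathbb E(Z-\bar Z)$ is negligible. Since $w_v$ has mass at most 1 and cycles are rare, $\mathbb E\sum_v\|f_v-w_v\|_1$ is negligible. The same follows for the summed expected distance between the two conditional laws of the labels given $\mathcal T_v$.

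*Step 5: the Ising form.* Call a true edge *bad* if it has a pinned endpoint, or if $|\log(\widetilde N_e/L_e)|>n^{-c_3}$ for at least one of the four label pairs. Define bad nodes in the same way, using $P_x/\widehat P_x$. For small $c_3>0$, (11), Markov's inequality and flipping show that the expected number of bad edges and nodes is $O(n^{1-c_3})$.

Decrease $\delta_1$ so that $\mathcal L\le n^{c_3/2}$. Then the expected number of trees containing a bad element is negligible. For any other tree, uniformly in $s$,
$$w_v(\mathcal T,s)=e^{O(n^{-c_3/2})}\prod_x\widehat P_x(s_x)\prod_eL_e(s).$$
The factors $\pi_h(s_x)$ of exposed half-edges cancel. What remains is proportional to (4). ∎

### 4.3. Proof of Theorem 2

Take $c_0$ small enough that each half-edge is probed at most $Q$ times. Cut every sweep into $O(1/\epsilon)$ *epochs* of at most $\epsilon n$ visits, where $\epsilon$ is a constant chosen next. The set $\mathcal A$ of rows visited in an epoch is known when the epoch begins.

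Let $r=\lfloor\delta\log n\rfloor$. Call $v$ *regular* if its ball of radius $2r$ is a tree. Let $A_k^{\mathcal A}(v,x)$ indicate that $v$ is regular and is joined to $x$ by a path of length $k$ inside $\mathcal A$. In both cases of the theorem, there are $\rho<\lambda^{-2}$ and $\epsilon>0$ such that, with probability $1-O(n^{-c})$, every epoch satisfies the operator norm bound
$$\|A_k^{\mathcal A}\|\le\rho^k\log^Cn\qquad(k\le r).\tag{14}$$

In case (i), this is Lemma 4 with $\sqrt d<\rho<\lambda^{-2}$. In case (ii), take $\epsilon=1/(4d)$. The graph induced on $\mathcal A$ is then subcritical, and its components have $O(\log n)$ nodes except with probability $n^{-2}$. So (14) holds with $\rho=1$.

Fix $\delta\le\delta_1$ small enough that $\mathcal L^3n^{-c}\le n^{-c/2}$ for the exponents $c$ here and in Proposition 1.

Consider one epoch, with information $\mathcal F$ at its start and $\mathcal F'$ at its end. Put
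$$\mu_v=\mathbb E[\sigma_v\mid\mathcal F],\qquad\Phi=\frac1n\sum_v\mathbb E\mu_v^4,$$
and define $\mu'_v,\Phi'$ from $\mathcal F'$. We will prove that
$$\Phi'\le(\Phi+n^{-c})\log^Cn.\tag{15}$$

*Bounding the fields.* Let $\mu_x^*$ be the maximum of $|\mathbb E[\sigma_x\mid\mathcal F_t]|$ up to the start of the epoch. Doob's inequality gives $\mathbb E(\mu_x^*)^4\le C\mathbb E\mu_x^4$. For unpinned $x$, Bayes' formula shows that a probe of $h$ at $x$ changes $\alpha_h$ and $\operatorname{artanh}\mathbb E[\sigma_x\mid\mathcal F_t]$ by the same amount. Treating $\mu_x^*\le1/2$ and $\mu_x^*>1/2$ separately, we get
$$\min(|\alpha_h|,1)\le CQ\mu_x^*.\tag{16}$$

*Replacing the epoch by an exploration.* From $v$, expose every half-edge of every discovered node that lies in $\mathcal A$ and has depth less than $r$. Stop after $\mathcal L$ steps if necessary. Let $\partial$ be the set of discovered nodes at depth $r$, and put
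$$Y=\mathbb E[\sigma_v\mid\mathcal F,\mathcal T_v,\sigma_\partial],\qquad Y'=\mathbb E[\sigma_v\mid\mathcal F',\mathcal T_v,\sigma_\partial].$$
Jensen's inequality gives $\mathbb E(\mu'_v)^4\le\mathbb E(Y')^4$.

In a completed exploration, every unexposed half-edge outside $\partial$ belongs to a node that is not visited during the epoch. Its field is therefore the same at both times, and so is the law (4) conditioned on $\sigma_\partial$. Applying Proposition 1 at both times gives $\mathbb E|Y-Y'|=O(n^{-c})$, on average over $v$.

*The exploration martingale.* Starting from $\mathcal F$, reveal the edges of $\mathcal T_v$ one at a time, and then the labels on $\partial$ one at a time. The conditional means of $\sigma_v$ form a martingale from $\mu_v$ to $Y$, with at most $2\mathcal L$ steps. Apply Proposition 1 to each truncated exploration. Each term of the martingale is then within average $L^1$ distance $O(n^{-c})$ of the corresponding Ising mean.

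The Ising means are computed by the recursion with edge map $u\mapsto\operatorname{artanh}(\lambda\tanh u)$. This map is bounded and $|\lambda|$-Lipschitz. Exposing an edge from $h$ at $x$ to a new node $y$ replaces $\alpha_h$ by this map applied to the sum of the other fields at $y$. By (16), the mean at $v$ changes by at most
$$|\lambda|^{\operatorname{dist}(v,x)}(\mu_x^*+\mu_y^*)\log^Cn .$$
Revealing a label at depth $r$ changes it by at most $C|\lambda|^r$.

For regular $v$, let $G_v$ be $\mu_v^2$ plus the sum of the squared Ising increments. Set $G_v=0$ otherwise. Put $\xi_x=(\mu_x^*)^2$. Every path from $v$ in $\mathcal T_v$ lies in $\mathcal A$, except possibly for its last node. So, entrywise,
$$G\le\Big(\xi+\sum_{k<r}\lambda^{2k}A_k^{\mathcal A}A\xi+\lambda^{2r}A_{r-1}^{\mathcal A}A\mathbf 1\Big)\log^Cn .$$
The degree bound gives $\|A\|\le\log n$. Since $\lambda^2\rho<1$, (14) yields
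$$\frac1n\|G\|_2^2\le\Big(\frac1n\sum_x(\mu_x^*)^4+(\lambda^2\rho)^{2r}\Big)\log^Cn .$$

Burkholder's inequality states that a martingale $Y_0,\dots,Y_N$ satisfies $\mathbb EY_N^4\le C\,\mathbb E\{Y_0^2+\sum_i(Y_i-Y_{i-1})^2\}^2$. Passing to Ising increments and discarding the exceptional events costs $O(\mathcal L^3n^{-c})$ on average over $v$. Since $(\lambda^2\rho)^{2r}$ is polynomially small, (15) follows.

*Conclusion.* At time zero all fields vanish. Proposition 1 with $\mathcal T_v=\{v\}$ then gives $\Phi=O(n^{-c})$. After $T$ sweeps, (15) gives
$$\Phi\le n^{-c}(\log n)^{C(T+1)/\epsilon}.$$
This tends to zero if $T\le c_0\log n/\log\log n$ with $c_0$ small.

The output is $\mathcal F$-measurable at the final time. By (3) and Pinsker's inequality, the average of $\mathbb E|\operatorname{cov}(\sigma_u,\sigma_v\mid\mathcal F)|$ over pairs is $O(n^{-1/4})$. Therefore
$$\mathbb E\Big(\frac1n\sum_v\sigma_v\hat\sigma_v\Big)^2\le\Phi^{1/2}+O(n^{-1/4})\to0 .\qquad∎$$

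### 4.4. Proof of Corollary 1

By Theorems 1 and 2 and [16, 20], only the reconstruction claim needs proof. We use a peeling argument like that of [5]. The union bound in the proof of Lemma 4, applied with a large constant density, gives a constant $D_0$ such that, with probability tending to one, every subgraph has a node of degree at most $D_0$.

Use $T$ independent uniform partitions into $K=\lfloor\log n\rfloor$ groups. Two distinct sets of at most $D_0$ nodes have the same group counts in all of them with probability at most $(D_0/K)^T$. For $T=C\log n/\log\log n$, a union bound shows that all such sets are distinguished.

Now repeatedly take a node with at most $D_0$ unknown neighbors, subtract its known neighbors from its block sums, and decode the rest. This recovers every edge. ∎

## 5. Discussion

The consistency theory for pseudo-likelihood shows that block compression improves an informative labeling quickly. Our results give the cost of producing such a labeling. When $d\lambda^4>1$, a small set of rows arranged in trees can amplify the signal by an unbounded factor. When $d\lambda^4<1$, inequality (14) prevents this. The cascade uses each tree edge in both directions, and so relies on the symmetry of $A$ that pseudo-likelihood sets aside.

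The results have several limits. They concern two symmetric communities and leave the case $d\lambda^4=1$ open. The cascade takes $(d,\lambda)$ as input, and its constants have not been tuned or tested on data. We do not know whether $\log\log n$ is the right order above the threshold. Theorem 2 uses the requirement that the order of the rows be announced at the start of each sweep.

Finally, Theorem 2 is not a bound on the running time of unrestricted algorithms. We conjecture that weak recovery in time $O(n)$ is impossible when $d\lambda^4<1$.

## Appendix: Matchings and paths

Write $\operatorname{haf}N=\sum_M\prod_{e\in M}N_e$, where the sum is over perfect matchings.

**Lemma 2.** *Let $N$ be symmetric, with entries in $[0,\kappa]$, $\kappa\le1$, and row sums $r_h\le1$. Then*
$$\log\operatorname{haf}N\le\tfrac12\sum_h\big(r_h-2+C\sqrt\kappa\big).$$

*Proof.* Ordered pairs of perfect matchings are in weight-preserving bijection with permutations whose cycles are all even. Hence $(\operatorname{haf}N)^2\le\operatorname{per}N$, as in [3].

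Row $h$ is a convex combination of vectors in $\{0,\kappa\}$ with at most $j_h=\lfloor r_h/\kappa\rfloor+1$ nonzero entries. Brègman's theorem [6] bounds the permanent of a 0–1 matrix with row sums at most $j_h$ by $\prod_h(j_h!)^{1/j_h}$. By multilinearity and Stirling's formula,
$$\operatorname{per}N\le\prod_h\kappa(j_h!)^{1/j_h}\le\prod_h\frac{r_h+C\sqrt\kappa}{e}.$$
Now use $\log x\le x-1$. ∎

For $I\subseteq\{1,\dots,k\}$, define $\Gamma(v,I)$ recursively on the breadth-first search tree of $v$. Nodes at depth $k$ have value 1. A node at depth $i-1$ takes the maximum of its children's values if $i\in I$, and their sum otherwise. A childless node above depth $k$ has value 0. Then $\Gamma(v,I)$ is the value at $v$. The *runs* of $I$ are the maximal intervals of $I$ and of its complement.

**Lemma 3.** *With probability $1-O(n^{-2})$, for all $v$, all $k\le\log n$ and all $I$,*
$$\Gamma(v,I)\le C\log n\cdot d^{k-|I|}\prod_{\text{runs}}C(j+1),$$
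*where $j$ is the length of the run. In particular, every ball of radius $k$ has at most $C(k+1)d^k\log n$ nodes.*

*Proof.* Condition on labels with $|\sigma([n])|\le n^{2/3}$. The search tree is dominated by a Galton–Watson tree with Poisson$(d_n)$ offspring, where $d_n=d(1+n^{-1/4})$. Let $Z_j$ be the size of its $j$th generation. The log moment generating function of $Z_j$ is the $j$-fold iterate of $x\mapsto d_n(e^x-1)$. Hence $\mathbb E\exp\{Z_j/(Cd^j)\}\le e$ for $j\le\log n$.

Suppose the values below a run of length $j$ satisfy $\mathbb Ee^{\Gamma/s}\le e$. Conditioning on $Z_j$ and using Jensen's inequality, their sum satisfies the same bound with scale $Cd^js$. Their maximum has $\mathbb Ee^{\max/s}\le1+ed_n^j$, so it satisfies the bound with scale $C(j+1)s$. Iterate over the runs. Then apply Markov's inequality and a union bound over $v$, $k$ and $I$. ∎

**Lemma 4.** *For every $\rho>\sqrt d$ there are $\epsilon,c,C>0$ such that, for $r\le\log n$, with probability $1-O(n^{-c})$, inequality (14) holds for all sets $\mathcal A$ of at most $\epsilon n$ nodes.*

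*Proof.* Fix a small $\beta>0$. The probability that some set of $s\le\epsilon n$ nodes spans more than $(1+\beta)s$ edges is at most
$$\sum_{s\le\epsilon n}(en/s)^s(Cs/n)^{(1+\beta)s}=O(n^{-\beta}),$$
provided $\epsilon$ is small enough. Assume there is no such set, and that the conclusion of Lemma 3 holds.

By Hall's theorem, each edge inside $\mathcal A$ can distribute mass $1/(1+\beta)$ between its endpoints so that no node receives more than 1. This fractional matching of edges to nodes is a mixture of integral ones. Orient each matched edge away from its node. We obtain a random partial orientation in which all out-degrees are at most one, and each edge is left unoriented with probability at most $\beta$.

Call a step of a path *up* if it follows the orientation, *down* if it opposes it, and a *cut* if the edge is unoriented. A down step cannot be followed by an up step. A given path of length $k$ has at most $2\beta k$ cuts with probability at least $1/2$, and its pattern of steps then has at most $6\beta k+2$ runs. Consequently, $A_k^{\mathcal A}$ is entrywise at most twice the expected sum, over such patterns, of the matrices recording paths with each pattern.

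Fix an orientation and a pattern. At each up step a path has at most one continuation. So the row sum at $v$ is at most $\Gamma(v,I)$, where $I$ is the set of up steps. Reversing the paths bounds the column sums in the same way, with the down steps forced. Regularity of $v$ ensures that the radius-$r$ balls of both endpoints are trees.

The two bounds together have at most $(1+2\beta)k$ unforced steps. The number of patterns, and each product over runs in Lemma 3, are at most $C(k+1)^Ce^{C\beta\log(1/\beta)k}$. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums. Therefore
$$\|A_k^{\mathcal A}\|\le\Big(d^{1/2+\beta}e^{C\beta\log(1/\beta)}\Big)^k\log^Cn .$$
Choose $\beta$ so that the base is at most $\rho$. ∎
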